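# On the Output Scale Needed for Global Convergence in Mean-Field Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Vanden-Eijnden and Bruna proved that gradient flow (GF) trains a wide mean-field network to zero loss on $n$ linearly independent inputs, provided that its frozen output weights are large. For labels of order one, their proof requires weights of order $\sqrt n$. We study when this requirement can be removed for the tanh activation, and find a sharp threshold in the condition number $\kappa$ of the Gram matrix. If $\kappa<7+4\sqrt3$, then output weights of constant size give linear-rate convergence at *every* width and from *every* initialization. For each $\kappa>7+4\sqrt3$, there are four data points on which a network of width two fails with positive probability, however large its output weights are. Finally, we construct data sets with bounded $\kappa$ on which output weights as large as $c\sqrt n$ fail with probability tending to *one* as the width grows. Hence the order $\sqrt n$ cannot be improved in general.

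## 1 Introduction

For a shallow tanh network with linearly independent inputs, every critical point of the training loss in the hidden weights is a global minimizer. This does not imply that GF finds one, because the weights may diverge while the neurons saturate. Chen, Vanden-Eijnden and Bruna [1] rule this out in the mean-field (MF) scaling by freezing the output weights at $\pm\hat c$ and assuming $\hat c\geq \hat c_0\kappa$. Their proof takes $\hat c_0$ proportional to the Euclidean norm of the label vector.

For labels in $[-1,1]$, this leaves a large gap. A single neuron can interpolate the data once $\hat c>1$, whereas the guarantee starts at $\hat c\asymp\sqrt n$. The gap matters for feature learning: the lower bound in [1] on the average movement of a pre-activation is of order $1/\hat c$, which then vanishes as the training set grows.

In this work, we show that the gap can be closed for well-conditioned data, and that it cannot be closed in general, even with unlimited width.

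### 1.1 Summary of main contributions

We consider the model of [1] with the tanh activation and bounded labels, and prove that:

1. If $\kappa<7+4\sqrt3\approx13.93$, an output scale depending only on $\kappa$ suffices, with no assumption on the width or the initialization. This covers Gaussian inputs in dimension $d$ when $n/d$ tends to a limit below $1/3$.
2. The constant $7+4\sqrt3$ is optimal. Above it, no output scale gives such a guarantee.
3. For a larger absolute bound on $\kappa$, arbitrarily wide networks with Gaussian initialization need $\hat c=\Omega(\sqrt n)$. In our example, the loss stays above a constant fraction of its initial value forever.

### 1.2 Related works

**Convergence on linearly independent data.** The absence of spurious critical points in this setting is classical [3]. The guarantee of [1] is extended in [2] to the infinite-width limit of partially-trained three-layer networks. Chatterjee [4] proves convergence at any fixed width, starting from zero first-layer weights and large output weights. These arguments control how far the features move from their initial values, whereas ours allows any starting point. For ReLU networks with both layers trained, Dana, Pillaud-Vivien and Bach [5] obtain convergence at any initialization scale under a near-orthogonality condition, which random data satisfy when $d\gtrsim n^2$. They also point out the large output weights required by [1].

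**MF theory and counterexamples.** When the output weights are trained, convergent MF flows have globally optimal limits under suitable conditions [6, 7]. Boursier and Flammarion [8] show that wide ReLU networks with small initialization can reach spurious stationary points on linearly dependent inputs. Local minima at infinity are known for small sigmoid networks on the XOR problem [9]. Our lower bound has linearly independent inputs, the standard initialization, and arbitrarily large width.

**Alignment of diverging trajectories.** For homogeneous models with exponentially tailed losses, diverging weights align with the negative gradient and satisfy margin conditions in the limit [10, 11, 12]. Lemma 1 below borrows this idea. Here the model is not homogeneous, and the exponential tails enter the loss with both signs.

## 2 Problem setup

### 2.1 Model

Let $\sigma=\tanh$ and let $\Phi$ be a fixed embedding into $\mathbb R^D$. As in [1], the model is
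$$f(x)=\frac1m\sum_{i=1}^m c_i\,\sigma\Big(\frac{W_i^\top\Phi(x)}{\sqrt D}\Big),\qquad c_i\in\{\pm\hat c\}.$$
Given data $(x_a,y_a)_{a\in[n]}$, set $G_{ab}=\Phi(x_a)^\top\Phi(x_b)/D$. We always assume $G\succ0$, and write
$$\kappa=\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)},\qquad \tau=\sqrt\kappa+\frac1{\sqrt\kappa},\qquad \beta=\frac{\|y\|_\infty}{\hat c}.$$
Shallow networks correspond to $\Phi(x)=x$. They realize every $G\succ0$ with $d=n$, so our examples only need to specify $G$. By *random initialization* we mean that of [1]: the signs of the $c_i$ are uniform, the entries of $W$ are standard Gaussian, and all are independent.

### 2.2 Training with gradient flow

We train $W$ by $\dot W=-m\nabla_W\mathcal L$, where $\mathcal L=\frac12\sum_a(f(x_a)-y_a)^2$. Write $\langle\cdot\rangle$ for the average over $i\in[m]$. Since $\sigma$ is odd, we can absorb the signs by setting $h_{ia}=\operatorname{sgn}(c_i)W_i^\top\Phi(x_a)/\sqrt D$. After multiplying time by $\hat c^2$, the vectors $h_i\in\mathbb R^n$ obey
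$$\dot h_i=Gg_i,\qquad g_{ia}=e_a\,\sigma'(h_{ia}),\qquad e_a=\frac{y_a}{\hat c}-\langle\sigma(h_{ia})\rangle. \tag{1}$$
We call $e_a$ the *residuals* and $g_{ia}$ the *forces*. Under random initialization, the $h_i^0$ are i.i.d. $\mathcal N(0,G)$.

Equation (1) is the gradient flow of $L=\frac12|e|^2=\mathcal L/\hat c^2$ in the variable $H=(h_i)_i$, for the inner product $(H,\tilde H)=\langle h_i^\top G^{-1}\tilde h_i\rangle$. We denote its norm by $\|\cdot\|$. We will often use the bounds $e^{-2|x|}\le\sigma'(x)\le4e^{-2|x|}$.

## 3 Convergence analysis

### 3.1 Gram matrices below the threshold

**Theorem 1 (Constant output scale).** *Suppose that*
$$\frac{\|y\|_\infty}{\hat c}<\max\Big\{\frac1\tau-\frac14,\ \frac8{\tau^2}-1\Big\}. \tag{2}$$
*Then for every width $m\geq1$, every choice of signs and every $W^0$, the weights converge, and there is $r>0$ such that $\mathcal L_t\le\mathcal L_0e^{-rt}$ for all $t\geq0$. Here, $r$ may depend on the data, the model and $W^0$.*

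The right side of (2) is positive exactly when $\kappa<7+4\sqrt3$. As $\kappa\to1$, the condition becomes $\hat c>\|y\|_\infty$, which is necessary for an interpolator to exist.

The proof is in Appendix B. Its main step is to show that a trajectory of infinite length has, along a sequence of times, velocity asymptotically parallel to its position. The limiting direction then solves a static problem, in which $v_i$ is the limiting force on neuron $i$.

**Lemma 1.** *Suppose a solution of (1) has infinite length. Then there are $v_1,\dots,v_m\in\mathbb R^n$, not all zero, and signs $\varepsilon_a\in\{\pm1\}$ such that, with $h_i^*=Gv_i$ and $s_a^*=\min_i|h^*_{ia}|$:*

1. *$\varepsilon_av_{ia}\geq0$ for all $i,a$;*
2. *$v_{ia}=0$ whenever $|h^*_{ia}|>s_a^*$;*
3. *$\varepsilon_a\langle\operatorname{sgn}h^*_{ia}\rangle\le\beta$ whenever $s_a^*>0$.*

Thus each data point pushes only its least saturated neurons, all in one direction, while about half of the neurons or more lie on the opposite side. In a suitable inner product, this forces the angle between $v$ and $h^*$ to be at least $60^\circ-O(\beta)$. On the other hand, a positive definite matrix can turn a vector by $60^\circ$ only if its condition number is at least $7+4\sqrt3$.

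#### 3.1.1 Example: Shallow neural networks on Gaussian inputs

If the $x_a$ are i.i.d. $\mathcal N(0,I_d)$ and $n/d\to\alpha\in(0,1)$, then the extreme eigenvalues of $G$ converge to $(1\pm\sqrt\alpha)^2$ [13]. Hence $\tau\to2(1+\alpha)/(1-\alpha)$, and Theorem 1 gives:

**Corollary 1.** *Let $\alpha<1/3$ and $\hat c>4(1+\alpha)/(1-3\alpha)$. With probability tending to one over the inputs, GF converges to zero loss at a linear rate, simultaneously for all labels in $[-1,1]^n$, all widths and all initializations.*

### 3.2 Gram matrices above the threshold

For $\frac12<\theta<\frac1{\sqrt3}$, consider
$$G=I+\theta E,\qquad E=\begin{pmatrix}0&-1&-\sqrt2&0\\-1&0&0&-\sqrt2\\-\sqrt2&0&0&1\\0&-\sqrt2&1&0\end{pmatrix}. \tag{3}$$
Since $E^2=3I$ and $E$ has trace zero, the eigenvalues of $G$ are $1\pm\sqrt3\,\theta$. So $\kappa$ ranges over $(7+4\sqrt3,\infty)$.

**Theorem 2 (Sharpness of the threshold).** *Let $G$ be given by (3), let all four labels equal $1$, and let $m=2$. For every $\hat c>1$ and every choice of signs, there is a nonempty open set of $W^0$ from which $\mathcal L_t\to1$. In particular, GF fails with positive probability under random initialization.*

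The proof is in Appendix C. Each neuron fits one of the last two points and diverges while trying to fit one of the first two. In doing so, it drags itself to the wrong side of the other of the first two.

### 3.3 Wide networks under random initialization

One might hope that such failures become unlikely as the width grows. They can instead become typical.

**Theorem 3 (Lower bound for wide networks).** *There are absolute constants $\hat c_1,C_1,\lambda_-,\lambda_+>0$ with the following property. For every $\hat c\geq\hat c_1$ there is a data set with $n\le C_1\hat c^2$ points, all labels equal to $1$, and $\lambda_-I\preceq G\preceq\lambda_+I$, such that under random initialization*
$$\lim_{m\to\infty}\mathbb P\Big(\inf_{t\geq0}\mathcal L_t\geq\hat c^2\Big)=1.$$

Adding orthogonal inputs does not affect the dynamics on the existing ones. Hence such a data set with exactly $n$ points exists whenever $\hat c_1\le\hat c\le\sqrt{n/C_1}$.

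The proof is in Appendix D, and the construction has three parts. Most points are *drivers*. Fitting each of them moves a neuron by about $1/\hat c$, and together they push most neurons to the wrong side of a bounded number of *core* points. Some core points form six *ramps*, which sort the neurons into six groups. The remaining core points are *walls*, which confine each group to a narrow cone. Every core point stays on the wrong side of four of the six cones.

The order $\sqrt n$ matches the guarantee of [1]. For completeness, Appendix E derives the following version by the standard path-length argument (see [4]).

**Proposition 1.** *Let $G_{\max}=\max_aG_{aa}$. If $\hat c>e^{4\sqrt{G_{\max}}}\|y\|_2/\sqrt{\lambda_{\min}(G)}$, then under random initialization the loss converges to zero at a linear rate, with probability tending to one as $m\to\infty$.*

## 4 Conclusions and limitations

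For tanh networks with $\kappa<7+4\sqrt3$, convergence needs neither the large width, nor the random initialization, nor the growing output scale assumed in [1]. This threshold is sharp. At a larger bounded condition number, output weights of order $\sqrt n$ are necessary in the worst case however wide the network is.

Unlike the rate in [1], the rate in Theorem 1 is not explicit. The condition number in Theorem 3 is large and not optimized, and its inputs have unequal norms. We therefore do not determine the exact threshold for high-probability failure of wide random networks. We also leave open the boundary case $\kappa=7+4\sqrt3$ and the effect of training the output weights.

## A Proof of Lemma 1

In this appendix, constants may depend on everything except time. Let $\Gamma=\|\nabla L\|$, so that $\Gamma^2=\langle g_i^\top Gg_i\rangle=-\dot L$. Let $\mathcal E=L-\lim_{t\to\infty}L$. Since the length is infinite, $\Gamma$ and $\mathcal E$ are always positive. With $s_a=\min_i|h_{ia}|$ and $\xi_a=e^{-2s_a}$, we have
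$$|e_a|\,\xi_a\le C\Gamma. \tag{4}$$

**Step 1: The residuals converge.** We have $|\frac{d}{dt}e_a^2|\le2\langle|g_{ia}||\dot h_{ia}|\rangle\le C\Gamma^2$, which is integrable. So $e_a^2$ converges, and by continuity $e_a$ converges to some $e_a^\infty$. Put $\delta_a=e_a-e_a^\infty$. Then
$$\mathcal E=\sum_a\mathcal E_a,\qquad \mathcal E_a=e_a^\infty\delta_a+\tfrac12\delta_a^2.$$

**Step 2: An approximate Euler identity.** Let $d_a=\langle\operatorname{sgn}h_{ia}-\sigma(h_{ia})\rangle=O(\xi_a)$. For $x\geq s\geq0$,
$$x\sigma'(x)-2s(1-\sigma(x))=2(x-s)(1-\sigma(x))-x(1-\sigma(x))^2=O(e^{-2s}).$$
Hence $\langle h_{ia}\sigma'(h_{ia})\rangle=2s_ad_a+O(\xi_a)$.

The difference $\delta_a-d_a=y_a/\hat c-e_a^\infty-\langle\operatorname{sgn}h_{ia}\rangle$ takes finitely many values. It therefore vanishes whenever both $t$ and $s_a$ are large enough. When $s_a$ is bounded, $\xi_a$ is bounded below. In either case, for large $t$,
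$$\delta_a=O(\xi_a),\qquad\langle h_{ia}\sigma'(h_{ia})\rangle=2s_a\delta_a+O(\xi_a). \tag{5}$$
By (4) and (5),
$$(H,-\nabla L)=\sum_a\langle h_{ia}g_{ia}\rangle=\sum_a2s_ae_a\delta_a+O(\Gamma).$$
We claim that for each $a$,
$$\mathcal E_a=O(\Gamma),\qquad2s_ae_a\delta_a=\mathcal E_a\log(1/\Gamma)+O(\Gamma). \tag{6}$$

If $e_a^\infty\ne0$, then $\xi_a\le C\Gamma$ and $\mathcal E_a=O(\xi_a)$. Also $2s_ae_a\delta_a=\mathcal E_a\log(1/\xi_a)+O(\xi_a)$. The claim follows because $\xi_a|\log(\Gamma/\xi_a)|=O(\Gamma)$.

If $e_a^\infty=0$, then $\mathcal E_a=e_a^2/2$ and $2s_ae_a\delta_a=\mathcal E_a\log(1/\xi_a^2)$. By (4) and (5),
$$\mathcal E_a\le C\min\{\xi_a^2,\Gamma^2/\xi_a^2\}=C\Gamma e^{-|\log(\Gamma/\xi_a^2)|},$$
which again gives the claim.

Summing (6) gives $0<\mathcal E\le C\Gamma$, and so $\mathcal E|\log(\Gamma/\mathcal E)|=O(\Gamma)$. Therefore
$$(H,-\nabla L)=\mathcal E\log(1/\mathcal E)+O(\Gamma). \tag{7}$$

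**Step 3: Alignment.** Parametrize the trajectory by $\ell=\log(1/\mathcal E)\to\infty$, and let a prime denote $d/d\ell$. Then $H'=-(\mathcal E/\Gamma^2)\nabla L$ has norm $\mathcal E/\Gamma\le C$, and (7) becomes
$$(H,H')=\ell\|H'\|^2+O(1).$$
Consequently,
$$\frac{d}{d\ell}\frac{\|H\|^2}{\ell^2}=\frac2{\ell^3}\big(\ell(H,H')-\|H\|^2\big)=-\frac2\ell\Big\|\frac H\ell-H'\Big\|^2+O(\ell^{-2}).$$
Thus $\int^\infty\|H/\ell-H'\|^2\,d\ell/\ell<\infty$. Along some sequence $\ell\to\infty$, the vectors $H/\ell$ and $H'$ have a common limit $H^*=(h_i^*)_i$.

To see that $H^*\neq0$, note that $\Gamma\geq c\sqrt{\mathcal E}\,e^{-C\|H\|}$ by (4). From any point $H$ of the trajectory, $\sqrt{\mathcal E}$ therefore decreases by at least $ce^{-C\|H\|}$ over the next unit of length. So $\sqrt{\mathcal E}\geq ce^{-C\|H\|}$, which means $\ell\le C(1+\|H\|)$.

**Step 4: Passing to the limit.** Refine the sequence so that $\varepsilon_ae_a\geq0$ along it, for fixed signs $\varepsilon_a$. Set
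$$v_i=G^{-1}h_i^*=\lim\,(\mathcal E/\Gamma^2)g_i.$$
Property 1 is immediate. If $|h_{ia}^*|>|h_{ja}^*|$, then $\sigma'(h_{ia})/\sigma'(h_{ja})\to0$, which gives property 2. If $s_a^*>0$, then $\langle\sigma(h_{ia})\rangle\to\langle\operatorname{sgn}h_{ia}^*\rangle$, and $\varepsilon_ae_a\geq0$ gives property 3. ∎

## B Proof of Theorem 1

For $g,h\in\mathbb R^m$, define the inner product $[g,h]=\langle g_ih_i\rangle+2\langle g_i\rangle\langle h_i\rangle$. We need one more lemma, proved in Appendix B.1.

**Lemma 2.** *Let $s=\min_i|h_i|$. Suppose that $g\geq0$, that $g_i=0$ whenever $|h_i|>s$, and that $\langle\operatorname{sgn}h_i\rangle\le\beta$ if $s>0$. Then*
$$[g,h]\le\Big(\frac14+\beta\Big)\big([g,g]+[h,h]\big),\qquad\langle g_ih_i\rangle\le\sqrt{\frac{1+\beta}8}\,\langle g_i^2+h_i^2\rangle.$$

Suppose the trajectory has infinite length, and take $v_i,h_i^*,\varepsilon_a$ from Lemma 1. Let $\lambda=\sqrt{\lambda_{\min}\lambda_{\max}}$. From $(G-\lambda_{\min}I)(\lambda_{\max}I-G)\succeq0$ we obtain the Kantorovich-type inequality
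$$|\lambda v|^2+|Gv|^2\le\tau\,(\lambda v)^\top Gv\qquad(v\in\mathbb R^n). \tag{8}$$
For each $a$, the vectors $g^a=(\varepsilon_a\lambda v_{ia})_i$ and $h^a=(\varepsilon_ah_{ia}^*)_i$ satisfy the hypotheses of Lemma 2. Average (8) over $v=v_i$, and add twice (8) for $v=\langle v_i\rangle$. This gives
$$0<\Sigma:=\sum_a\big([g^a,g^a]+[h^a,h^a]\big)\le\tau\sum_a[g^a,h^a]\le\tau\Big(\frac14+\beta\Big)\Sigma.$$
So $\beta\geq1/\tau-1/4$. Using only the average of (8) and the second inequality of Lemma 2, we get $\beta\geq8/\tau^2-1$ in the same way. Together these contradict (2).

Hence the length is finite, and the weights converge. Along the bounded trajectory, all $\sigma'(h_{ia})$ are at least some $c>0$. So $\dot L\le-2c^2\lambda_{\min}L$ at all times. ∎

### B.1 Proof of Lemma 2

Let $a=\langle g_i\rangle$ and $b=\langle h_i\rangle$. Variances and covariances refer to a uniform index $i$. Expanding,
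$$Q:=[g,g]+[h,h]-4[g,h]=\operatorname{Var}(g+h)+3(a-b)^2-6\langle g_ih_i\rangle.$$
If $s=0$, then $g_ih_i=0$ for all $i$, and both claims hold. Otherwise, rescale both vectors so that $s=1$. Let $\varsigma_i=\operatorname{sgn}h_i$ and $\bar\varsigma=\langle\varsigma_i\rangle$. Then $g_ih_i=g_i\varsigma_i$, so $\langle g_ih_i\rangle\le a$.

If $a+b+1<0$, then $Q\geq3(2a+1)^2-6a>0$. So assume $a+b+1\geq0$. Since $\langle|h_i|\rangle\geq b+1-\bar\varsigma$,
$$\operatorname{Cov}(g+h,\varsigma)\geq\langle g_ih_i\rangle+b+1-\bar\varsigma(a+b+1).$$
Combining this with $\operatorname{Var}(g+h)\geq3\operatorname{Cov}(g+h,\varsigma)-\frac94$, we get
$$Q\geq3\big(a-b-\tfrac12\big)^2-3\bar\varsigma(a+b+1)\geq-3\beta(a+b+1).$$
Moreover, $[g,g]\geq3a^2$ and $[h,h]\geq1+2b^2$, so
$$a+b+1\le3a^2+2b^2+\tfrac{29}{24}\le\tfrac43\big([g,g]+[h,h]\big).$$
This proves the first claim.

For the second, a fraction at most $(1+\beta)/2$ of the $h_i$ are positive, and $\langle h_i^2\rangle\geq1$. By Cauchy–Schwarz,
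$$\langle g_ih_i\rangle\le\langle g_i\mathbf 1_{h_i>0}\rangle\le\sqrt{\tfrac{1+\beta}2}\,\langle g_i^2\rangle^{1/2}\langle h_i^2\rangle^{1/2},$$
and the arithmetic–geometric mean inequality finishes the proof. ∎

## C Proof of Theorem 2

Name the four points $p_1,p_2,q_1,q_2$, in the order of (3). For $i\in\{1,2\}$, let $i'$ be the other index. Here $\beta=1/\hat c\in(0,1)$, so we can define $h_\circ$ by $\sigma(h_\circ)=2\beta-1$. Put $\mu=1-2\theta^2$. The assumption on $\theta$ gives $0<\mu<\theta$.

Let $M$ be large. Constants below depend only on $\theta$ and $\beta$. Start anywhere within distance $e^{-2M}$ of the state
$$h_{i,p_i}=M,\qquad h_{i,p_{i'}}=-2M,\qquad h_{i,q_i}=h_\circ,\qquad h_{i,q_{i'}}=2M.$$
Set $X_i=\int_0^tg_{i,p_i}$ and $Z_i=\int_0^tg_{i,q_i}$. Consider the maximal time interval on which, for both $i$,
$$X_i>-1,\qquad|h_{i,q_i}-h_\circ|<1,\qquad\int_0^t\big(|g_{i,p_{i'}}|+|g_{i,q_{i'}}|\big)<1. \tag{9}$$

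On this interval, the $q_i$ coordinate of (1) gives $Z_i=\sqrt2\theta X_i+O(1)$. The other coordinates then give
$$h_{i,p_i}=M+\mu X_i+O(1),\quad h_{i,p_{i'}}=-2M-\theta X_i+O(1),\quad h_{i,q_{i'}}=2M+\sqrt2\theta^2X_i+O(1).$$
Thus $e_{p_i}=\beta+O(e^{-2M})$ and $\dot X_i\asymp e^{-2M-2\mu X_i}$. It follows that $X_i\geq0$ and $e^{2\mu X_i}\asymp\Theta$, where $\Theta=1+e^{-2M}t$. Hence
$$g_{i,p_i}\asymp\frac{e^{-2M}}\Theta,\qquad|g_{i,p_{i'}}|\le\frac{Ce^{-4M}}{\Theta^{\theta/\mu}},\qquad\sigma'(h_{i,q_{i'}})\le\frac{Ce^{-4M}}{\Theta^{\sqrt2\theta^2/\mu}}. \tag{10}$$

Let $U=|e_{q_1}|+|e_{q_2}|$. By (1) and (10),
$$\dot e_{q_i}=-\tfrac12\sigma'(h_{i,q_i})^2e_{q_i}+O\big(e^{-2M}/\Theta+e^{-4M}U\big).$$
So $\dot U\le-cU+Ce^{-2M}/\Theta$ almost everywhere. Since $U(0)=O(e^{-2M})$ and $\dot\Theta/\Theta\le e^{-2M}\le c/2$, we obtain $U\le Ce^{-2M}/\Theta$.

Now $\sigma(h_{i,q_i})=2\beta-2e_{q_i}-\sigma(h_{i',q_i})$, so $|h_{i,q_i}-h_\circ|=O(e^{-2M})$. By (10), the bound on $U$, and $\theta/\mu>1$, the integral in (9) is also $O(e^{-2M})$. All the conditions in (9) thus hold with room to spare, and the interval is $[0,\infty)$.

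Finally, $\Theta\to\infty$ gives $e_{q_i}\to0$ and $e_{p_i}\to\beta$. Therefore $\mathcal L_t\to\hat c^2\beta^2=1$. ∎

## D Proof of Theorem 3

**Constants.** We choose
$$\Delta,\ \Lambda,\ B,\ P,\ R,\ \Omega,\ 1/\eta,\ 1/\gamma,\ \hat c$$
in this order, each sufficiently large in terms of the preceding ones, with $P$ and $R$ integers. All but $\hat c$ are absolute. The symbols $c$, $C$ and $O(\cdot)$ denote numerical constants independent of this list. The symbol $K$ denotes constants that may depend on $\Delta,\dots,\eta$, but not on $\gamma$ or $\hat c$. Here $\beta=1/\hat c$.

**The data set.** Let $\mathbf e_j$ denote standard basis vectors, and let $\Pi$ be the orthogonal projection of $\mathbb R^6$ onto $\mathbf 1^\perp$. Each core point $a$ has a direction $p_a$ and an offset $b_a\geq1$:

- The *ramp point* $[j,b]$, for $j\in[6]$ and $b\in\{1,1+\frac1P,\dots,R+1\}$, has direction $\Pi\mathbf e_j$ and offset $b$. We say that it *involves* $j$.
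- The *wall point* $(j,l)$, for distinct $j,l\in[6]$, has direction $\Pi(\mathbf e_j+\frac92\mathbf e_l)$ and offset $6$. It involves $j$ and $l$.

From now on, $a$ ranges over the $n_0$ core points and $k$ over $N$ drivers. Let $G$ be the Gram matrix of the following vectors in $\mathbb R^6\oplus\mathbb R^{n_0}\oplus\mathbb R^N$:
$$\text{core point }a:\ \big(\Lambda p_a,\ \eta\mathbf e_a,\ -\gamma b_a\mathbf 1/\sqrt N\big),\qquad\text{driver }k:\ (0,0,\Omega\mathbf e_k).$$
These vectors are linearly independent. On zero-sum combinations of drivers, $G$ acts as $\Omega^2I$. On the orthogonal complement, it acts as a matrix that does not depend on $N$. This gives the absolute bounds $\lambda_\pm$.

For a standard Gaussian $Z$, let $\mu_q=\mathbb E\,\sigma'(\Omega Z)^q$. Set
$$\rho=\Omega^2\mu_2\geq c\Omega,\qquad N=\Big\lceil\Big(\frac{2B\rho\hat c}{\gamma\Omega\mu_1}\Big)^2\Big\rceil,\qquad\delta=\frac{\gamma\Omega}{\sqrt N}.$$
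Then $n=n_0+N\le C_1\hat c^2$ for an absolute $C_1$, and
$$2B\le\delta N\beta\mu_1/\rho\le2.01B,\qquad\delta^2N=\gamma^2\Omega^2,\qquad\delta\le K\gamma^2\beta. \tag{11}$$

**Coordinates.** Let $\alpha_i=\int_0^tg_i$. Integrating (1) gives
$$h_{ia}=p_a^\top w_i-b_au_i+\nu_{ia},\qquad h_{ik}=h_{ik}^0+\Omega^2\alpha_{ik}-\delta S_i, \tag{12}$$
where
$$w_i=w_i^0+\Lambda^2\sum_a\alpha_{ia}p_a,\qquad u_i=\delta\sum_k\alpha_{ik},$$
$$S_i=\sum_ab_a\alpha_{ia},\qquad\nu_{ia}=\nu_{ia}^0+\eta^2\alpha_{ia}+\gamma^2b_aS_i.$$
Here $w_i^0\sim\mathcal N(0,\Lambda^2\Pi)$ and $\nu_{ia}^0\sim\mathcal N(0,\eta^2+\gamma^2b_a^2)$.

Define $V_i=\sum_ab_a\int_0^t|g_{ia}|$ and $\bar V=\langle V_i\rangle$. Then
$$|S_i|\le V_i,\qquad|\nu_{ia}-\nu_{ia}^0|\le2\eta^2V_i,\qquad\dot V_i\le2\sum_ab_a. \tag{13}$$
Let $t_0=1/\rho$. By the choice of $\Omega$, we have $t_0\le1$, $V_i(t_0)\le1$ and $\|w_i(t_0)-w_i^0\|_\infty\le1$.

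**Initialization.** Put $\hat\mu_i=\frac1N\sum_k\sigma'(h_{ik}^0)$ and $\omega_i=1+\frac1N\sum_k|h_{ik}^0|$. We say that neuron $i$ has *class $j$* if $w_{ij}^0\geq w_{il}^0+\Delta$ for all $l\ne j$, and
$$\|w_i^0\|_\infty\le B/2,\qquad\max_a|\nu_{ia}^0|\le1,\qquad|\hat\mu_i/\mu_1-1|\le0.01,\qquad\omega_i\le1+\Omega.$$
By symmetry and the order in which the constants were chosen, each class has probability at least $0.165$.

By the law of large numbers, the following event has probability tending to one as $m\to\infty$. Each class contains at least $0.16m$ neurons, $\langle\max_a|h_{ia}^0|\rangle\le K$, and for every driver $k$,
$$|e_k(0)-\beta|\le\frac\beta{100},\qquad\big|\langle\sigma'(h_{ik}^0)^2\rangle-\mu_2\big|\le\frac{\mu_2}{200},\qquad\langle|h_{ik}^0|\rangle\le\Omega.$$
The rest of the proof is deterministic on this event.

**The continuation argument.** Let $T\geq t_0$ be such that all core residuals are at least $1/4$ on $(t_0,T)$. This holds vacuously for $T=t_0$. The next two lemmas are proved in Appendices D.1 and D.2.

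**Lemma 3.** *On $[t_0,T]$, every neuron that has a class satisfies*
$$B\le u_i\le3B+\eta^2\big(V_i+\log(2+t)\big).$$

**Lemma 4.** *On $[t_0,T]$, every neuron of class $j$ satisfies $h_{ia}\le-5$ for all core points $a$ that do not involve $j$.*

Each core point involves at most two indices, so Lemma 4 applies to at least four classes. Thus
$$e_a(T)\geq0.64\tanh5-0.36>0.27.$$
By continuity, there is no largest such $T$. Hence all core residuals are at least $1/4$ for all $t\geq t_0$. Since the loss is nonincreasing, $\mathcal L_t\geq n_0\hat c^2/32\geq\hat c^2$ for all $t$. ∎

### D.1 Proof of Lemma 3

By (12), the residual of a driver satisfies
$$\dot e_k=-\Omega^2\langle\sigma'(h_{ik})^2\rangle e_k+\delta\langle\sigma'(h_{ik})\dot S_i\rangle. \tag{14}$$
On $[0,t_0]$, this gives $e_k\geq0.99\beta e^{-\Omega^2t_0}-\delta$, which is positive by (11). After $t_0$, the last term of (14) is nonnegative. So $e_k>0$ on $[0,T]$, and the quantities $A_k=\int_0^te_k$, $\alpha_{ik}$ and $u_i$ are increasing.

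We first show that every neuron satisfies
$$u_i\le2.1B\,\hat\mu_i/\mu_1+K\beta+K\gamma^2(\omega_i\bar V+V_i). \tag{15}$$
Let $\theta_0=\mu_2^2/2000$.

**Case 1: $\delta\bar V(t)\le\theta_0$.** We have $|h_{ik}-h_{ik}^0|\le\Omega^2A_k+\delta V_i$, and $(\sigma')^2$ is $2$-Lipschitz. So as long as $\rho A_k\le4\theta_0$, the damping coefficient in (14) lies in $[0.99\rho,1.01\rho]$. Integrating (14) and using $e_k>0$ then gives
$$\rho A_k\le1.03(\beta+\delta\bar V)<4\theta_0.$$
These bounds therefore hold up to time $t$. Since $\sigma'$ is $1$-Lipschitz,
$$\alpha_{ik}\le A_k\min\big\{1,\ \sigma'(h_{ik}^0)+K(\beta+\delta\bar V)+\delta V_i\big\}.$$
Summing over $k$ and using (11) yields (15).

This case includes $[0,t_0]$. There, $e_k\geq0.99\beta e^{-1.01\rho t}-\delta$, so $A_k(t_0)\geq0.6\beta/\rho$. Also $\sigma'(h_{ik})\geq\sigma'(h_{ik}^0)-K\beta$. For a neuron that has a class, (11) gives
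$$u_i(t_0)\geq0.6\cdot0.99\cdot2B-K\beta\geq B.$$
As $u_i$ is increasing, this proves the lower bound of the lemma.

**Case 2: $Y:=\delta\bar V(t)>\theta_0$.** Constants can now be absorbed into $KY$. Fix $k$. Since $\langle\sigma(h_{ik})\rangle<\beta$, at least $2/5$ of the neurons have $h_{ik}(t)\le1$. By Markov's inequality, one of them also has $|h_{ik}^0|\le10\Omega$ and $V_i(t)\le10\bar V(t)$.

For that neuron, (12) gives $\alpha_{ik}(t)\le KY$. By monotonicity, $|h_{ik}|\le KY$ throughout $[0,t]$. Since $\dot\alpha_{ik}=\dot A_k\sigma'(h_{ik})$, it follows that $A_k(t)\le e^{KY}$.

Now take any neuron. Once $\Omega^2\alpha_{ik}$ exceeds $|h_{ik}^0|+\delta V_i(t)+KY$, we have $\sigma'(h_{ik})\le4/A_k(t)$ until time $t$. So $\alpha_{ik}$ can increase by at most $4$ more. Thus
$$\alpha_{ik}(t)\le K\big((1+|h_{ik}^0|)Y+\delta V_i(t)\big).$$
Summing over $k$ and using $\delta^2N=\gamma^2\Omega^2$ gives (15) again.

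**Bounding $\bar V$.** Let $G^c\succeq\eta^2I$ be the core block of $G$, and let $\alpha_i^c$ be the core part of $\alpha_i$. Then $(G^c\alpha_i^c)_a=h_{ia}-h_{ia}^0+b_au_i$. By considering whether $|h_{ia}|\le\log(2+t)$, we also have
$$|g_{ia}h_{ia}|\le|g_{ia}|\log(2+t)+8(2+t)^{-3/2}.$$
Integrating the derivative of $\frac12(\alpha_i^c)^\top G^c\alpha_i^c$ therefore gives
$$\tfrac12\eta^2|\alpha_i^c|^2\le V_i\Big(\log(2+t)+\max_a|h_{ia}^0|+u_i\Big)+K.$$
The core forces are nonnegative after $t_0$, so $V_i\le K|\alpha_i^c|+2$. Hence
$$V_i\le K\Big(\log(2+t)+\max_a|h_{ia}^0|+u_i\Big).$$
Averaging over all neurons and using (15), we get $\bar V\le K\log(2+t)+K\gamma^2\bar V$. By the choice of $\gamma$, this gives $\bar V\le K\log(2+t)$. Substituting into (15) proves the upper bound of the lemma. ∎

### D.2 Proof of Lemma 4

Fix a neuron of class $j$ and drop the index $i$. All core residuals lie in $[\frac14,2]$ on $(t_0,T)$. Let $F_l=\sum_bg_{[l,b]}$ be the total force of ramp $l$. Decompose $w$ orthogonally as $w=6r\,\Pi\mathbf e_j+z$. Explicitly,
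$$w_j=5r,\qquad w_l=-r+z_l\quad(l\neq j),\qquad z_j=0,\qquad\sum_lz_l=0.$$
We write $K_1$ for constants that depend only on $\Delta,\Lambda,B,P,R$.

**Stage 1: The neuron climbs ramp $j$.** For $t\le t_0+BR$, we have $V\le K_1$. By (13), Lemma 3 and the choice of $\eta$, this gives $u\in[B,4B]$ and $|\nu_a|\le2$.

At time $t_0$,
$$w_l\le B/2+1,\qquad w_j-w_l\geq\Delta-2\qquad(l\ne j). \tag{16}$$
Suppose that (16) holds and $w_j\le BR$. Note that $w_j\geq0$, since the coordinates of $w$ sum to zero.

As $b$ varies, the numbers $w_l-bu$ form a grid of mesh $u/P\le\frac12$. For $l=j$, at least $P/(2u)$ of them lie in $[x-1,x]$, where $x=\min\{0,w_j-u\}$. For $l\neq j$, we bound the force by a geometric series. This gives
$$F_j\geq c\,\frac Pu\,e^{2x},\qquad F_l\le C\,\frac Pu\,e^{2(w_l-u)}\le Ce^{-2\Delta}F_j\quad(l\ne j).$$
By the choice of $P$, we also have $F_j\geq e^{2\Delta}$. The thirty wall forces are each at most $2$. Therefore
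$$\dot w=\Lambda^2F_j\big(\Pi\mathbf e_j+O(e^{-2\Delta})\big). \tag{17}$$
So $\dot w_j\geq1$ and $\dot w_l<0$ for $l\neq j$. Hence (16) persists until $w_j$ reaches $BR$, which takes time at most $BR$.

Throughout this stage, (12) and (16) give the conclusion of the lemma. At its end, $r=BR/5$, and (17) gives $|z|\le C(B+e^{-2\Delta}r)$. So the inequalities
$$|z|\le r/100,\qquad u+\max_a|\nu_a|\le10^{-4}r \tag{18}$$
hold strictly.

**Stage 2: The walls confine the neuron.** We show that $r$ increases and (18) persists up to time $T$. Under (18), equation (12) gives
$$h_{(j,l)}=\tfrac12r+\tfrac92z_l-6u+\nu_{(j,l)}\in[0.45r,0.55r],$$
$$h_{(l,j)}\geq r,\qquad h_{(l,l')}\le-r,\qquad h_{[l,b]}\le-0.9r-bB\qquad(l,l'\ne j).$$
In particular, (18) implies the conclusion of the lemma.

Let $\hat g=\max_lg_{(j,l)}\geq\frac14e^{-1.1r}$. The sum of $b_ag_a$ over all core points other than ramp $j$ and the five walls $(j,l)$ is at most
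$$CPe^{-1.8r}\le CPe^{-0.7r}\hat g.$$
For $r\geq BR/5$, the factor $Pe^{-0.7r}$ is as small as we wish, because $R$ is chosen after $P$.

The $j$-th coordinates of $\Pi\mathbf e_j$ and $p_{(j,l)}$ are $\frac56$ and $\frac1{12}$. Hence $\dot r\geq c\Lambda^2(F_j+\hat g)>0$. This gives both $\dot V\le K_1\dot r$ and $\dot r\geq ce^{-1.1r}$, and therefore
$$V+\log(2+t)\le K_1r.$$
By (13) and Lemma 3,
$$u+\max_a|\nu_a|\le3B+1+3\eta^2K_1r<10^{-4}r.$$
So the second inequality in (18) stays strict.

For the first, we have
$$\frac12\frac{d}{dt}|z|^2=z^\top\dot w=\Lambda^2\Big(\frac92\sum_{l\ne j}z_lg_{(j,l)}+O\big(Pe^{-0.7r}\hat g|z|\big)\Big). \tag{19}$$
Suppose that $|z|=r/100$. The five numbers $z_l$ sum to zero, so the smallest of them, $z_{l_0}$, is at most $-|z|/\sqrt{20}\le-r/500$.

If $z_l\geq-r/1000$, then $h_{(j,l)}-h_{(j,l_0)}\geq r/250$, and so $g_{(j,l)}\le32e^{-r/125}\hat g$. Thus $\hat g$ is attained at an index with $z_l<-r/1000$, and
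$$\sum_{l\ne j}z_lg_{(j,l)}\le r\hat g\big(-10^{-3}+2e^{-r/125}\big).$$
Therefore (19) is negative. Since $r$ increases, the first inequality in (18) also persists. ∎

## E Proof of Proposition 1

Let $\mu=\sqrt{\lambda_{\min}(G)}\,e^{-4\sqrt{G_{\max}}}$, so that the hypothesis reads $\|y\|_2/\hat c<\mu$. With probability tending to one, $|e(0)|<\mu$ and $\langle|h_{ia}^0|\rangle\le\sqrt{G_{\max}}$ for all $a\in[n]$.

While $\|H-H^0\|\le1$, we have $\langle|h_{ia}|\rangle\le2\sqrt{G_{\max}}$. By Jensen's inequality, $\langle\sigma'(h_{ia})^2\rangle\geq e^{-8\sqrt{G_{\max}}}$, and so $\|\nabla L\|\geq\mu|e|$. It follows that
$$-\frac{d}{dt}|e|=\frac{\|\nabla L\|^2}{|e|}\geq\mu\|\dot H\|.$$
The length travelled is thus at most $|e(0)|/\mu<1$. So the trajectory never leaves this ball, and $\dot L\le-2\mu^2L$ at all times. ∎
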